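# ReCert: Order-Optimal Generation Budgets for Black-Box Risk Certificates under Hellinger Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

C-RAG (Kang et al., 2024) bounds the generation risk of a retrieval-augmented language model over all test distributions within Hellinger distance $\rho$ of the calibration distribution. It runs the model once per example. It therefore cannot separate variation between examples, which a shift can exploit, from decoding noise, which a shift cannot. We ask: *1) how much this loses, 2) how many runs are needed to certify the worst-case risk to within $\varepsilon$, and 3) how that number depends on the number $r$ of sequential batches.*

We answer these questions for black-box certificates. These see only risk values in $[0,1]$ and must be valid for every model, including models that always fail on some input. With one run per example, an excess of order $\rho$ can persist at every calibration size. With repeated runs, for $\rho\le1/2$, $\varepsilon\le1/8$, failure probability $\delta\le1/10$ and every $r\ge1$, the optimal number of runs is

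$$\frac{\ln(1/\delta)}{\varepsilon^2}\left(1+\rho^3\Big(\frac{\rho}{\varepsilon}\Big)^{1/(2^r-1)}\right)$$

up to absolute constants. We prove the lower bound for every allocation of runs and match it with a protocol called ReCert. At fixed $\rho$, the exponents of $1/\varepsilon$ are $3,\ 7/3,\ 15/7,\dots$, and reaching order $\ln(1/\delta)/\varepsilon^2$ takes $\log_2\ln(1/\varepsilon)+O(1)$ batches.

## 1. Introduction

Retrieval-augmented generation (RAG) systems are calibrated on one distribution of inputs and deployed on another. Kang et al. (2024, Thm. 2) address this mismatch with a risk certificate that holds throughout a Hellinger ball. The certificate treats the model as a black box and uses only the mean and variance of the observed risks.

Their protocol samples its generations, so the observed variance has two sources. Some examples are harder than others, and a shift can favor the hard ones. Repeated runs on one example also differ, and a shift has no control over this noise. The distinction can be large. For a model that fails with probability $1/2$ on every calibration example, the worst-case risk at $\rho=0.2$ is $0.539$, while the C-RAG certificate converges to $0.808$.

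Repeated runs can separate the two sources. However, runs are expensive, and they are usually submitted in a few large batches. This leads to our questions:

*How many runs does a tight certificate under distribution shift require? Can it be as cheap as an in-distribution certificate? If so, how many batches does it take?*

We determine the optimal budget for black-box certificates, up to absolute constants, jointly in the accuracy, radius, confidence and number of batches. For $\rho\le1/2$, $\varepsilon\le1/8$ and $\delta\le1/10$, we prove the following.

- **(a)** Every certificate that runs each example once has excess at least $\rho/2$ on some model (Prop. 1).
- **(b)** The worst-case shifted risk is an explicit transform of the in-distribution probabilities that $t$ runs all fail (Prop. 2).
- **(c)** ReCert estimates this transform by regenerating on unsolved examples, within the budget displayed in the abstract (Thm. 1).
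- **(d)** No black-box certificate can improve on that budget by more than a constant factor (Thm. 2).

## 2. Related work

**Certificates under distribution shift.** The C-RAG certificate builds on the mean–variance bound of Weber et al. (2022). They observe that their bound is conservative when only part of the distribution can move. Rey-Bellet (2026) derives sharp higher-moment bounds for Rényi ambiguity sets by quadrature. Duchi and Namkoong (2021) give minimax rates for divergence-robust risks when the loss being reweighted is observed directly.

In our setting, that loss is an unobserved conditional mean. Duchi et al. (2023) and Li et al. (2021) study such conditional means for worst-case subpopulations, using smoothness, replicates or a regression model. To our knowledge, the optimal sampling cost of a Hellinger certificate for a stochastic model was not known for any number of batches.

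**Nested simulation** estimates nonlinear functionals of conditional means. Under regularity assumptions, uniform allocation costs order $\varepsilon^{-3}$ for common financial risk measures (Gordy and Juneja, 2010). Sequential and multilevel methods reduce this cost (Broadie et al., 2011; Giles and Haji-Ali, 2019). We make no regularity assumption, and our lower bound covers all estimators and allocations.

For language models, Kazdan et al. (2025), Sarkar and Baichoo (2026) and arXiv:2612.08876 study the estimation of in-distribution pass@$k$ and scaling curves. Kazdan et al. already spend extra runs on unsolved prompts.

**Limited adaptivity.** Doubly exponential batch schedules, and the resulting $\log\log$ round complexity, are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019). ReCert uses such a schedule, together with unbiased random truncation (Rhee and Glynn, 2015) and the median trick. Our contribution is the analysis that makes this combination optimal with no logarithmic loss, and the matching lower bound.

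## 3. Preliminaries

The Hellinger distance is defined by $H^2(\mathcal D,\mathcal Q)=1-\int\sqrt{d\mathcal D\,d\mathcal Q}$. The integral is called the *affinity*. We write

$$a=1-\rho^2,\qquad L=\ln(1/\delta),$$

so that $H(\mathcal D,\mathcal Q)\le\rho$ means that the affinity is at least $a$.

As in Bates et al. (2021), a risk certificate is an upper confidence bound on the *expected* test risk. Let $\bar R$ and $\sigma^2$ be the mean and variance of the risk of one run on a random calibration example. For admissible $\rho$, as the calibration set grows, the certificate of Kang et al. (2024, Thm. 2) converges to

$$\bar R+(1-a^2)(1-\bar R)+2a\sqrt{1-a^2}\,\sigma, \tag{1}$$

provided that this value is below one.

## 4. Shifted generation risks of stochastic RAG models

### 4.1 Problem setup

Fix a model, a knowledge base, a generation configuration and a risk function. A *run* on an example $z=(x,y)$ executes the generation protocol on $x$ and returns its risk against the reference $y$. Runs on $z$ are i.i.d. with values in $[0,1]$. We write $1-q(z)$ for their mean.

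An *instance* consists of such a system and a calibration distribution $\mathcal D$. Its **shifted generation risk** is

$$R_\rho=\sup_{H(\mathcal D,\mathcal Q)\le\rho}\mathbb E_{z\sim\mathcal Q}[1-q(z)].$$

We assume that the example space contains a point $z_0$ with $q(z_0)=0$, possibly outside the support of $\mathcal D$. Every black-box certificate must allow for such a point, because adding it changes no calibration data. Our certificate remains an upper confidence bound when no such point exists.

**Definition 1 (Black-box certificate).** An *$r$-round procedure with budget $B$* has unlimited i.i.d. examples from $\mathcal D$. In each round it chooses how many further runs to make on each example, using earlier risk values and its own randomness. It observes only the risk values, makes at most $B$ runs in total, and outputs a number $U$.

- It is *valid* if $\mathbb P[U\ge R_\rho]\ge1-\delta$ on every instance.
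- It is *$\varepsilon$-tight* if $\mathbb P[U\le R_\rho+\varepsilon]\ge1/2$ on every instance.

Let $B_r^*(\varepsilon,\rho,\delta)$ be the least budget of a valid, $\varepsilon$-tight, $r$-round procedure.

### 4.2 One run per example leaves a gap

**Proposition 1 (Limit of single-run calibration).** *Let $0<\rho\le1/2$. On some instance with $R_\rho=1-a^2/2$, every valid procedure that runs each example at most once satisfies*

$$U\ \ge\ \tfrac12+a\sqrt{1-a^2}\ \ge\ R_\rho+\rho/2$$

*with probability at least $1-\delta$, whatever its budget.*

**Remark.** At $\rho=0.2$, this instance has $R_\rho\approx0.539$ and Eq. (1) gives $0.808$. No better analysis of the same data can reduce the certificate below about $0.769$. Most of the gap can be removed only by repeated runs.

### 4.3 Regeneration determines the shifted risk

Declare a run with risk $v$ a *success* with probability $1-v$, using an independent coin. Runs on $z$ then succeed independently with probability $q(z)$.

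Let $T\in\{1,2,\dots,\infty\}$ be the index of the first success on an example drawn from $\mathcal D$. With expectations taken under $\mathcal D$, define

$$\pi_t=\mathbb P[T>t]=\mathbb E(1-q)^t,\qquad A(s)=\sum_{t=0}^{s-1}\pi_t,\qquad J(\eta)=\mathbb E\frac1{q+\eta}.$$

**Proposition 2 (Regeneration formula).** *For $0<\rho<1$,*

$$R_\rho=1-\sup_{\eta>0}\Big\{\frac{a^2}{J(\eta)}-\eta\Big\}. \tag{2}$$

*Moreover, with $\zeta=1/(1+\eta)$,*

$$J(\eta)=\sum_{t\ge0}\zeta^{t+1}\pi_t=(1-\zeta)\sum_{s\ge1}\zeta^sA(s). \tag{3}$$

**Remark.** (R1) Eq. (2) is the Hellinger case of standard divergence duality (Ben-Tal et al., 2013). We include a short proof in App. B. Eq. (3) expresses the dual through observable quantities.

(R2) Suppose that a run produces one generation and the risk is $0$–$1$. Then $\pi_t$ is the in-distribution risk of a C-RAG generation set of size $\lambda_g=t$ without similarity rejection. Thus the risk as a function of $\lambda_g$ determines the shifted risk at every radius.

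## 5. Theoretical analysis of the generation budget

Throughout this section, $0<\rho\le1/2$, $0<\varepsilon\le1/8$, $0<\delta\le1/10$ and $r\ge1$. Define

$$\mathcal B_r=\frac{L}{\varepsilon^2}\,(1+\rho^3\Gamma),\qquad \Gamma=(\rho/\varepsilon)^{1/(2^r-1)}.$$

### 5.1 The ReCert protocol

ReCert estimates $A$ and substitutes the estimate into Eqs. (2) and (3). It uses several cohorts of examples. Large cohorts receive few runs per example, and small cohorts receive many. Set

$$K=16004,\qquad \xi=\frac{\varepsilon}{132K},\qquad \vartheta=\max\{\rho,\sqrt\xi\},\qquad \kappa=\frac{\xi}{\vartheta^2},$$

$$b=\max\big\{\vartheta^{-3},\,(\kappa\vartheta)^{-1/(2^r-1)}\big\},\qquad \mu_j=\vartheta\,2^j\,b^{2^j-1}\quad(0\le j\le r).$$

Note that $\xi\le\kappa\le1$. For real $u\ge1$ and integers $t\ge0$, let

$$p_u(t)=\max\big\{(1+t/u)^{-3/2},\ \vartheta^2(1+\kappa t)^{-3/2}\big\}.$$

**Algorithm 1 (ReCert).**

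1. **Draw cohorts.** For each $u\in\{1,2,4,\dots\}$ with $u\le1/\xi$, draw $n_u=\lceil1536\,\xi^{-2}u^{-3/2}\rceil$ examples. Give each example an independent integer cap $\Lambda\ge0$ with $\mathbb P[\Lambda\ge t]=p_u(t)$.

2. **Regenerate.** Cohort $u$ uses the depths $m_0=0$, $m_j=\lceil u\mu_j\rceil$ for $0<j<r$, and $m_r=\infty$. In round $j$, bring each example with no success so far up to $\min\{\Lambda,m_j\}$ runs. If this would take the cohort's total above its allowance $1008\,u^{5/4}\vartheta^3b\,n_u$, stop the cohort permanently instead.

3. **Estimate.** A cohort that completed $j\ge0$ rounds *covers* the positive integers $s\le m_j+1$. For these $s$, its runs determine, for each of its examples,
$$X(s)=\sum_{t=0}^{s-1}\frac{\mathbf 1\{T>t,\ \Lambda\ge t\}}{p_u(t)}.$$
Let $\hat A(s)$ be the mean of $X(s)$ in the cohort with the smallest $u$ that covers $s$. If no cohort covers $s$, let $\hat A(s)=0$.

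4. **Take medians.** Run $2\lceil4L\rceil+1$ independent copies of Steps 1–3 in parallel. Replace $\hat A(s)$ by its median over the copies.

5. **Certify.** Define $\hat J$ from $\hat A$ by Eq. (3), and let $\eta_0=32K\kappa$. For $0<\rho'\le\rho$, output
$$U_{\rho'}=1-\sup_{\eta>\eta_0}\Big\{\frac{(1-\rho'^2)^2}{\hat J(\eta)}-\eta\Big\}+\frac\varepsilon2.$$

### 5.2 ReCert certifies the shifted risk to within $\varepsilon$

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that ReCert uses at most $r$ rounds, $C\mathcal B_r$ runs and $CL/\varepsilon^2$ examples. On every instance, with probability at least $1-\delta$,*

$$R_{\rho'}\le U_{\rho'}\le R_{\rho'}+\varepsilon\qquad\text{for all }0<\rho'\le\rho.$$

**Remark.** (R1) The number of labeled examples has the same order as in Hoeffding's in-distribution bound, even with one round. The extra cost of the shift is paid entirely in runs.

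(R2) The guarantee holds for all smaller radii at once, so the radius can be lowered after calibration. The proof is in App. C.

### 5.3 No black-box certificate has a budget of smaller order

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that*

$$B_r^*(\varepsilon,\rho,\delta)\ge c\,\mathcal B_r.$$

*This remains true if validity and tightness are required only for $0$–$1$ risks.*

**Remark.** (R1) The hard instance has rare examples, of mass about $\varepsilon^2/\rho^2$, whose success probability is about $\varepsilon/\rho^2$. If half of them were unsolvable, $R_\rho$ would rise by more than $\varepsilon$. A tight certificate must therefore see some of them succeed. The instance hides them behind $r-1$ layers of easier decoys.

(R2) For $r=1$, the theorem covers unequal and randomized allocations. In particular, multilevel Monte Carlo with an allocation chosen in advance cannot avoid the term $\rho^4/\varepsilon^3$. The proof is in App. D.

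Together, Thms. 1 and 2 give the following orders.

| Rounds | $B_r^*/\ln(1/\delta)$ |
|---|---|
| $1$ | $\varepsilon^{-2}+\rho^4\varepsilon^{-3}$ |
| $2$ | $\varepsilon^{-2}+\rho^{10/3}\varepsilon^{-7/3}$ |
| $3$ | $\varepsilon^{-2}+\rho^{22/7}\varepsilon^{-15/7}$ |
| unrestricted | $\varepsilon^{-2}$ |

**Corollary 1 (Rounds needed for the in-distribution cost).** *If*

$$2^r-1\ge\frac{\ln(1/\varepsilon)}{3\ln(1/\rho)},$$

*then $B_r^*\le2CL/\varepsilon^2$. Conversely, if $B_r^*\le ML/\varepsilon^2$, then*

$$2^r-1\ge\frac{\ln(\rho/\varepsilon)}{\ln\big(M/(c\rho^3)\big)}.$$

*For fixed $\rho$ and fixed $M\ge2C$, the required number of rounds is thus $\log_2\ln(1/\varepsilon)+O(1)$.*

*Proof.* The first hypothesis gives $\rho^3\Gamma\le1$, and Thm. 1 applies. By Thm. 2, the second gives $1+\rho^3\Gamma\le M/c$. Take logarithms. ∎

## 6. Conclusion

For stochastic generators, a Hellinger certificate based on one run per example can have an excess that no amount of calibration data removes. Regenerating on unsolved examples reduces this excess to any desired level. For black-box certificates, we determined the cost of doing so up to absolute constants, for every number of rounds.

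# Appendices

## A. Limitations and future work

**Limitations.** The constants are large and have not been optimized, and we report no experiments. The lower bound is a worst case over stochastic models. It does not apply when decoding is known to be deterministic, or when the certificate may use token probabilities or assumptions linking similar prompts. As in C-RAG, the radius is an input and the knowledge base is fixed.

**Future work.** A version of ReCert with data-dependent confidence widths could have much smaller constants. The trade-off between rounds and runs for other divergences is not addressed here.

## B. Proofs in Sec. 4

### B.1 Proof of Prop. 2

Suppose that $\mathcal Q$ has affinity at least $a$ with $\mathcal D$. By Cauchy–Schwarz, $a^2\le\mathbb E_{\mathcal Q}[q+\eta]\,J(\eta)$. Hence

$$\mathbb E_{\mathcal Q}\,q\ \ge\ F(\eta):=\frac{a^2}{J(\eta)}-\eta\qquad\text{for all }\eta>0.$$

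For the converse, let $\psi=a/\big(J(\eta)(q+\eta)\big)$. Then $\mathbb E\psi=a$ and $\mathbb E\psi^2=1+F'(\eta)$, so $F'\ge-1$. Whenever $F'(\eta)\le0$, the measure

$$\mathcal Q=\psi^2\,\mathcal D+(1-\mathbb E\psi^2)\,\delta_{z_0}$$

is a probability distribution. Its affinity with $\mathcal D$ is at least $a$, and $\mathbb E_{\mathcal Q}\,q=F(\eta)-\eta F'(\eta)$.

If $F'$ has a zero, choose $\eta$ to be that zero. Otherwise $F'<0$ everywhere, because $F'$ is continuous and $F(\eta)\le a^2(1+\eta)-\eta\to-\infty$. In that case $\mathbb E_{\mathcal Q}\,q\le\sup F+\eta$, and we let $\eta\downarrow0$. This proves Eq. (2).

For Eq. (3), expand $1/(q+\eta)=\zeta/\big(1-\zeta(1-q)\big)$ as a geometric series and exchange the order of summation. ∎

### B.2 Proof of Prop. 1

Consider two instances with $0$–$1$ risks. In the first, $q=1/2$ almost surely, and Eq. (2) gives $R_\rho=1-a^2/2$. In the second, $q$ is $0$ or $1$ with equal probability.

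Write $a=\cos\theta$, where $\theta\le\pi/4$. In the second instance, give the examples with $q=0$ total mass $\sin^2(\pi/4+\theta)$. This reweighting has affinity $a$ and risk $\frac12+a\sqrt{1-a^2}$.

With at most one run per example, both instances produce independent fair bits. Validity on the second instance therefore gives the claimed bound on the first. Finally, the gap is $s(a-s/2)$ with $s=\sqrt{1-a^2}$. For $\rho\le1/2$ we have $s\ge1.3\rho$ and $a-s/2\ge0.4$. ∎

## C. Proof of Thm. 1

*Proof sketch.* Each depth $s$ has a natural scale $u(s)$, defined by a second-moment bound. The same bound shows that few examples remain unsolved, so the cohort at that scale can afford to reach depth $s$. This gives error $\xi u(s)^2$ at all depths simultaneously. After the transform in Eq. (3), the error moves the curve $1/J(\eta)-\eta$ by $O(\xi)$ vertically and $O(\kappa)$ horizontally. In Eq. (2), these displacements cost $O(\xi+\rho^2\kappa)=O(\xi)$.

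We attach an infinite sequence of runs to every example, whether or not the runs are observed. Then $X(s)$ and its mean $\hat A_u(s)$ over cohort $u$ are defined for every $s$. For real $u\ge1$, put

$$\Psi_u(s)=\sum_{t=0}^{s-1}\frac{(2t+1)\pi_t}{p_u(t)}.$$

For $1\le u'\le u$ we have $p_{u'}\le p_u\le(u/u')^{3/2}p_{u'}$. Therefore

$$\Psi_u\le\Psi_{u'}\le(u/u')^{3/2}\,\Psi_u. \tag{4}$$

Let $I_u=\{s\ge1:\Psi_u(s)\le u^2\}$. This is an initial segment of the positive integers, and it contains $1$. Let $u(s)$ be the least $u\in\{1,2,4,\dots\}$ with $s\in I_u$, which exists by Eq. (4).

### C.1 Error of one cohort

**Lemma 1.** *For every $u\ge1$, $\mathbb EX(s)=A(s)$ and $\mathbb EX(s)^2\le\Psi_u(s)$. For every cohort $u$ and every $s^*\ge1$,*

$$\mathbb E\max_{s\le s^*}\big(\hat A_u(s)-A(s)\big)^2\le\frac{16\,\Psi_u(s^*)}{n_u}.$$

*Proof.* Let $N=\min\{T,\Lambda+1\}$ and $\omega(n)=\sum_{t<n}1/p_u(t)$. Then $X(s)=\omega(\min\{N,s\})$ and $\mathbb P[N>t]=\pi_tp_u(t)$, which gives the mean. Since $p_u$ is nonincreasing,

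$$\omega(t+1)^2-\omega(t)^2\le\frac{2t+1}{p_u(t)^2}.$$

Multiplying by $\mathbb P[N>t]$ and summing over $t<s$ gives the second-moment bound.

Write $X_i$ for the value of $X(s^*)$ on the $i$th example. For $s\le s^*$, its value of $X(s)$ is $\min\{X_i,\omega(s)\}$. By symmetrization with independent uniform signs $\sigma_i$, the expected maximum is at most

$$\frac4{n_u^2}\,\mathbb E\sup_{x>0}\Big(\sum_i\sigma_i\min\{X_i,x\}\Big)^2.$$

Condition on the $X_i$ and sort them in increasing order. The weights $\min\{1,x/X_i\}$ are then nonincreasing in $i$ and lie in $[0,1]$. Summation by parts gives

$$\Big|\sum_i\sigma_i\min\{X_i,x\}\Big|\le\max_k\Big|\sum_{i\le k}\sigma_iX_i\Big|.$$

By Doob's inequality, the conditional second moment of the right side is at most $4\sum_iX_i^2$. Taking expectations finishes the proof. ∎

### C.2 Simultaneous estimation at all depths

**Lemma 2.** *With probability at least $3/4$, one copy of Steps 1–3 satisfies*

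$$\hat A(1)=A(1)=1,\qquad |\hat A(s)-A(s)|\le\xi\,u(s)^2\quad\text{for all }s\ge1. \tag{5}$$

*Proof.* Every cohort covers $s=1$, and $X(1)=1$. This gives the first claim. For the second, we construct two events, each of probability at least $7/8$.

**Accuracy.** Let $u=2^\ell$ with $\ell\ge0$, and let $u'\le u$ index a cohort. By Lem. 1, Eq. (4) and monotone convergence,

$$\mathbb E\sup_{s\in I_u}\big(\hat A_{u'}(s)-A(s)\big)^2\le\frac{16\,(u/u')^{3/2}u^2}{n_{u'}}\le\frac{\xi^2u^{7/2}}{96}.$$

So the probability that the error exceeds $\xi u^2$ somewhere on $I_u$ is at most $u^{-1/2}/96$. There are at most $\ell+1$ choices of $u'$, and $\sum_{\ell\ge0}(\ell+1)2^{-\ell/2}<12$. With probability at least $7/8$, therefore,

$$|\hat A_{u'}(s)-A(s)|\le\xi u^2\quad\text{for all such }u'\le u\text{ and all }s\in I_u. \tag{6}$$

**Coverage.** Fix a cohort $u$. Call round $j$ *needed* if $j=1$ or $m_{j-1}\in I_u$. The needed rounds form an initial segment, and a cohort that completes them covers all of $I_u$.

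We claim that every needed round satisfies

$$\pi_{m_{j-1}}\le2\vartheta^2/\mu_{j-1}^2. \tag{7}$$

For $j=1$, this holds because $\mu_0=\vartheta$. For $j\ge2$, put $m=m_{j-1}$, so that $m\ge u\mu_1\ge2u\vartheta^{-2}\ge2$. For $t\ge m/2$ we then have $p_u(t)\le\vartheta^2$. Hence

$$u^2\ge\Psi_u(m)\ge\vartheta^{-2}\pi_m\big(m^2-\lceil m/2\rceil^2\big)\ge\tfrac12\vartheta^{-2}\pi_mm^2.$$

Since $m\ge u\mu_{j-1}$, Eq. (7) follows.

If the allowance is ignored, the expected cost per example of round $j$ is

$$\pi_{m_{j-1}}\sum_{m_{j-1}<t\le m_j}p_u(t).$$

Bound $p_u$ by the sum of its two defining terms. Over all rounds, the first term contributes at most $\sum_{t\ge1}(1+t/u)^{-3/2}\le2u$. In round $j$, the second term contributes at most

$$\vartheta^2\pi_{m_{j-1}}\min\{m_j,\,2/\kappa\}\le2u\vartheta^2\mu_j\pi_{m_{j-1}}.$$

Here we used $m_j\le2u\mu_j$ for $j<r$, and $\mu_r\ge1/\kappa$.

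Now $\mu_j/\mu_{j-1}^2=4b\,2^{-j}/\vartheta$. By Eq. (7), the needed rounds have expected total cost per example at most

$$2u+4u\vartheta^4\sum_{j=1}^r\frac{\mu_j}{\mu_{j-1}^2}\ \le\ 2u+16u\vartheta^3b\ \le\ 18u\vartheta^3b.$$

By Markov's inequality, their cost exceeds the cohort's allowance with probability at most $u^{-1/4}/56$. Since $\sum_{\ell\ge0}2^{-\ell/4}<7$, with probability at least $7/8$ every cohort $u$ covers $I_u$.

**Combining the events.** Suppose that both events hold. Fix $s$ and let $u=u(s)$.

If $u\le1/\xi$, then cohort $u$ covers $s$. Step 3 therefore selects some $u'\le u$, and Eq. (6) applies.

If $u>1/\xi$, then every cohort has $u'\le u$, so Eq. (6) applies whenever some cohort covers $s$. If none does, then by Lem. 1 the error is $A(s)\le\sqrt{\Psi_u(s)}\le u\le\xi u^2$. ∎

### C.3 Error of the transform

Let $W(\eta)=\operatorname{Var}_{\mathcal D}\big(1/(q+\eta)\big)$.

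**Lemma 3.** *If Eq. (5) holds, then for every $\eta\ge\kappa$,*

$$|\hat J(\eta)-J(\eta)|\le K\big(\xi J(\eta)^2+\kappa W(\eta)\big).$$

*Proof.* Let $y=\zeta(q+\eta)=1-\zeta(1-q)$ and $f=\mathbb E[1/y]$. Then $\kappa/2\le y\le1$, so $f\ge1$. Also $\zeta f=J$ and $\zeta^2\operatorname{Var}(1/y)=W$.

By Eq. (4), every $u\ge\max\{f,\sqrt{\Psi_f(s)}\}$ satisfies $s\in I_u$. Hence

$$u(s)^2\le4\big(f^2+\Psi_f(s)\big).$$

Consecutive summands of $\Psi_f$ grow by a factor of at most $3\cdot2^{3/2}<9$. Thus $\Psi_f(s)\le10\Psi_f(s-1)$ for $s\ge2$. There is no error at $s=1$, and $\zeta^t\pi_t=\mathbb E(1-y)^t$. It follows that

$$
\begin{aligned}
|\hat J-J|&\le4\xi(1-\zeta)\sum_{s\ge2}\zeta^s\big(f^2+\Psi_f(s)\big)\\
&\le4\xi\zeta^2\Big(f^2+10\,\mathbb E\sum_{t\ge0}\frac{(2t+1)(1-y)^t}{p_f(t)}\Big).
\end{aligned}\tag{8}
$$

We have $\sum_t(2t+1)(1-y)^t\le2/y^2$ and $\sum_t(2t+1)t^2(1-y)^t\le12/y^4$. For $0\le x\le2y$, these give

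$$\sum_{t\ge0}(2t+1)(1+xt)^2(1-y)^t\le\frac4{y^2}+\frac{24x^2}{y^4}\le\frac{100}{y^2}.$$

We apply this to the sum over $t$ in Eq. (8), in two cases.

- If $1/y\le2f$, use $1/p_f(t)\le(1+t/f)^2$ and $x=1/f$. The sum is at most $100/y^2\le400f^2$.
- If $1/y>2f$, use $1/p_f(t)\le\vartheta^{-2}(1+\kappa t)^2$ and $x=\kappa$. The sum is at most $100\vartheta^{-2}/y^2\le400\vartheta^{-2}(1/y-f)^2$.

Substituting into Eq. (8) gives $|\hat J-J|\le16004\,\xi J^2+16000\,\kappa W$. ∎

### C.4 Completion of the proof

By Lem. 2 and Hoeffding's inequality, with probability at least $1-\delta$ a majority of the copies satisfy Eq. (5). The medians then satisfy it too. We work on this event.

**Accuracy.** Put $\varphi=1/J-\eta$ and $\hat\varphi=1/\hat J-\eta$. We use three facts.

1. Direct differentiation gives $\varphi'=W/J^2\ge0$.
2. The function $\varphi$ is concave. Indeed, by Cauchy–Schwarz, $1/J(\eta)=\min\{\mathbb E[(q+\eta)\psi^2]:\mathbb E\psi=1\}$, which is a minimum of affine functions of $\eta$.
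3. For $\eta\le\eta'\le2\eta$, we have $\varphi'(\eta')\ge\varphi'(\eta)/16$. This holds because $J$ is decreasing and, with $q'$ an independent copy of $q$,
$$W(\eta)=\frac12\,\mathbb E\frac{(q-q')^2}{(q+\eta)^2(q'+\eta)^2}.$$

Let $\eta>\eta_0$. Since $J\le1/\eta$ and $W\le J/\eta$, Lem. 3 gives $|\hat J-J|\le J/16$. In particular $\hat J\ge J/2$, and so

$$|\hat\varphi(\eta)-\varphi(\eta)|\le\frac{2|\hat J-J|}{J^2}\le2K\xi+\frac{\eta_0}{16}\,\varphi'(\eta).$$

Using Fact 2 for the lower bound and Fact 3 for the upper bound, we obtain

$$\varphi(\eta-\eta_0)-2K\xi\ \le\ \hat\varphi(\eta)\ \le\ \varphi(\eta+\eta_0)+2K\xi. \tag{9}$$

Fix $\rho'\le\rho$ and let $a'=1-\rho'^2$. The objective in Eq. (2) at radius $\rho'$ is $a'^2\varphi(\eta)-(1-a'^2)\eta$. By Eq. (9), its supremum differs from the supremum in Step 5 by at most

$$2K\xi+(1-a'^2)\eta_0\ \le\ 2K\xi+2\vartheta^2\cdot32K\kappa\ =\ 66K\xi\ =\ \varepsilon/2.$$

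Hence $R_{\rho'}\le U_{\rho'}\le R_{\rho'}+\varepsilon$.

**Cost.** One copy uses $\sum_un_u=O(\xi^{-2})$ examples. Its allowances sum to

$$O\Big(\xi^{-2}\vartheta^3b\sum_uu^{-1/4}\Big)=O(\xi^{-2}\vartheta^3b).$$

If $\vartheta=\sqrt\xi$, then $\kappa=1$ and $\vartheta^3b=1$. If $\vartheta=\rho$, then

$$\vartheta^3b=\max\big\{1,\ \rho^3(\rho/\xi)^{1/(2^r-1)}\big\}\le132K\,(1+\rho^3\Gamma).$$

There are $O(L)$ copies, and they share the same $r$ rounds. ∎

## D. Proof of Thm. 2

*Proof sketch.* We construct two instances that differ only on rare examples. To distinguish them, a procedure must see successes on $\Omega(L)$ rare examples in expectation. In each round, a layer of decoys bounds the posterior probability that a lightly tested example is rare. This limits the number of runs that reach rare examples.

All risks in this section are $0$–$1$, and we specify an instance by the law of $q$. Suppose that two instances satisfy $R_\rho^{(1)}>R_\rho^{(0)}+\varepsilon$. For a valid, $\varepsilon$-tight procedure with budget $B$, the event $E=\{U\le R_\rho^{(0)}+\varepsilon\}$ satisfies

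$$\mathbb P_0[E]\ge1/2,\qquad\mathbb P_1[E]\le\delta. \tag{10}$$

### D.1 The term $L/\varepsilon^2$

Take $q\equiv1/2$ in instance 0 and $q\equiv1/2-2\varepsilon$ in instance 1. By Eq. (2), the shifted risks differ by $2a^2\varepsilon>\varepsilon$.

Each run contributes KL divergence $-\frac12\ln(1-16\varepsilon^2)\le16\varepsilon^2$. The chain rule, data processing and Eq. (10) give

$$16B\varepsilon^2\ge L/2-\ln2\ge L/6.$$

This proves the theorem when $\rho^3\Gamma<20$. From now on, assume that $\rho^3\Gamma\ge20$.

### D.2 Rare examples and decoys

Define

$$\tau=\frac{20\varepsilon}{\rho^2},\qquad g=\Big(\frac{4^r}{\rho\tau}\Big)^{1/(2^r-1)},\qquad h_j=\rho\,4^{-j}g^{2^j-1}\quad(0\le j\le r).$$

Then $g\ge\Gamma/20\ge\rho^{-3}\ge4/\rho$. It follows that

$$h_1\ge1,\qquad h_j\ge2h_{j-1},\qquad h_r=\frac1\tau,\qquad\frac{h_{j-1}^2}{h_j}=\frac{16\rho}{4^jg}. \tag{11}$$

In particular, $\tau\le1$. Instance 0 has the following types of examples.

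| Type | Success probability | Mass |
|---|---|---|
| rare | $\tau$ | $w=\rho^2\tau^2/4$ |
| decoy $j$, for $1\le j<r$ | $q_j=1/(2h_j)$ | $d_j=2^{-j-1}\rho^2q_j^2$ |
| easy | $1$ | the remainder |

Instance 1 is the same, except that a rare example has success probability $\tau$ or $0$ with equal probability.

**Lemma 4.** *These instances satisfy $R_\rho^{(1)}>R_\rho^{(0)}+\varepsilon$.*

*Proof.* Let $J_0=\mathbb E_0[1/q]$ and $v=\mathbb E_0[1/q^2]$. Then

$$1\le J_0^2\le v\le1+\tfrac34\rho^2.$$

Letting $\eta\downarrow0$ in Eq. (2) gives $1-R_\rho^{(0)}\ge a^2/J_0$.

Put $\alpha=a/J_0\le a$. In instance 1, let $\mathcal Q$ have density $(\alpha/q)^2$ with respect to $\mathcal D$ on $\{q>0\}$. This uses mass at most $a^2v\le1-\rho^2$. Place the remaining mass, which is at least $\rho^2$, on the rare examples with $q=0$. The affinity is at least

$$\alpha\Big(J_0-\frac w{2\tau}\Big)+\rho\sqrt{\frac w2}\ \ge\ a-\frac{\rho^2\tau}8+\frac{\rho^2\tau}{\sqrt8}\ \ge\ a.$$

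Therefore

$$1-R_\rho^{(1)}\le\mathbb E_{\mathcal Q}\,q=\alpha^2\Big(J_0-\frac w{2\tau}\Big)=\frac{a^2}{J_0}-\frac52\alpha^2\varepsilon.$$

Finally, $\alpha^2\ge a^2/v\ge9/19>2/5$. ∎

Let $Y$ be the number of rare examples on which the procedure observes at least one success.

**Lemma 5 (Rare successes are necessary).** *Every valid, $\varepsilon$-tight procedure has $\mathbb E_0Y\ge L/2$.*

*Proof.* Condition on the procedure's randomness and on the types of all examples. These have the same law in both instances. The probability of a feasible transcript is then a product over examples, and only the factors for rare examples differ.

For a rare example with $k$ successes and $l$ failures, the factors in instances 0 and 1 are, respectively,

$$\tau^k(1-\tau)^l\qquad\text{and}\qquad\tfrac12\tau^k(1-\tau)^l+\tfrac12\mathbf 1\{k=0\}.$$

The second factor is at least the first when $k=0$, and is half of it otherwise. By Lem. 4, Eq. (10) applies. Together with Jensen's inequality, it gives

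$$\delta\ \ge\ \mathbb P_1[E]\ \ge\ \mathbb E_0\big[\mathbf 1_E2^{-Y}\big]\ \ge\ \mathbb P_0[E]\,2^{-\mathbb E_0[Y\mid E]}\ \ge\ \tfrac12\,2^{-2\mathbb E_0Y}.$$

Thus $\mathbb E_0Y\ge\frac12\log_2\frac1{2\delta}$, which is at least $L/2$ for $\delta\le1/10$. ∎

**Lemma 6 (Rare successes are expensive).** *Every $r$-round procedure with budget $B$ has $\mathbb E_0Y\le96B\rho\tau^2/g$.*

*Proof.* Call an example *hidden in round $j$* if it received at most $h_{j-1}$ runs before that round and all of them failed. Every example is hidden in round 1. Whether an example is hidden is determined by the history.

Given the history and the procedure's randomness, the posterior over types factorizes across examples. This is because the prior is a product and each allocation is determined by earlier observations.

For $j\ge2$, consider a hidden example with $t\le h_{j-1}$ failures. By Bernoulli's inequality, $(1-q_{j-1})^t\ge1/2$. Its posterior probability of being rare is therefore at most

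$$\frac{w}{d_{j-1}(1-q_{j-1})^t}\ \le\ \frac{2w}{d_{j-1}}\ =\ 2^{j+1}\tau^2h_{j-1}^2.$$

The final bound also holds for $j=1$, because the posterior is then $w$ and $h_0=\rho$.

Let $N_j$ be the number of runs made in round $j$ on rare examples that are hidden in that round. The allocation for the round is fixed before its outcomes are seen, and it contains at most $B$ runs. Hence

$$\mathbb E_0N_j\le2^{j+1}\tau^2h_{j-1}^2\,B. \tag{12}$$

Take an example counted by $Y$, and let $j$ be the last round in which it is hidden. There are two possibilities.

- It succeeds in round $j$. The expected number of rare hidden examples that do so is at most $\tau\,\mathbb E_0N_j$.
- It does not succeed in round $j$. Then $j<r$, and it is not hidden in round $j+1$ although all its runs have failed. It must have received more than $h_j-h_{j-1}\ge h_j/2$ runs in round $j$. At most $2N_j/h_j$ rare hidden examples can do so.

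Using $\tau\le1/h_j$ and Eqs. (11) and (12),

$$\mathbb E_0Y\ \le\ \sum_{j=1}^r\frac{3\,\mathbb E_0N_j}{h_j}\ \le\ 3B\tau^2\sum_{j=1}^r2^{j+1}\frac{16\rho}{4^jg}\ \le\ \frac{96B\rho\tau^2}{g}.\qquad∎$$

### D.3 Completion of the proof

Combining Lems. 5 and 6 with $g\ge\Gamma/20$ and $\tau=20\varepsilon/\rho^2$ gives

$$B\ \ge\ \frac{Lg}{192\rho\tau^2}\ \ge\ \frac1{192\cdot20^3}\cdot\frac{L\rho^3\Gamma}{\varepsilon^2}.$$

Since $\rho^3\Gamma\ge20$, the right side is at least an absolute constant times $\mathcal B_r$. ∎
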